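\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[shortlabels]{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\osc}{osc}
\allowdisplaybreaks

\title{\huge Chain Policies under a Ball--Box Condition:
Doubly Logarithmic Sample Complexity and the Cost of Linear Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many stored trajectories a \emph{Nonparametric Chain Policy (NCP)} needs as the required precision $\eps$ tends to zero. Existing guarantees use a new covering of the state space at every scale, and hence on the order of $\log(1/\eps)$ trajectories. We show that one short trajectory can serve many scales. For Lipschitz systems whose minimum time function satisfies a ball--box estimate, the least number of trajectories that verify decrease of the Euclidean norm through Gr\"onwall's inequality, on a null-controllable ball and down to radius $\eps$, is $\Gamma\ln\ln(1/\eps)+O(1)$. The constant $\Gamma$ is explicit and depends only on the controllability weights. It equals $2/\ln 2$ for the pendulum and the reversible unicycle, so two trajectories double the number of certified digits. The resulting policies have any prescribed exponential rate and a H\"older overshoot bound. For $C^2$ systems with controllable linearization, every H\"older exponent below one can be had with $O(\log\log(1/\eps))$ trajectories, whereas a Gr\"onwall certificate of linear overshoot for an underactuated system needs $\Omega(\log(1/\eps))$. For underactuated controllable linear systems, no Gr\"onwall certificate, with or without bootstrapping, improves on the doubly logarithmic order. All results assume bounded inputs and exact data.
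\end{abstract}

\section{Introduction}\label{sec:intro}

\textit{Chain policies}, introduced by Siegelmann and Mallada~\cite{SM}, control a nonlinear system by replaying stored inputs. The controller finds the nearest stored initial state in a normalized distance, applies the corresponding signal, and repeats. Its guarantees come from a Lipschitz bound, which limits how far a replay can drift from the stored trajectory. For an exponentially stabilizable system in dimension $d$, the bound in~\cite{SM} is $O((3/\rho)^d\log(R/\eps))$ trajectories, where $R$ is the radius of the domain, $\eps$ is the precision, and $\rho<1/2$ depends on the system and the rate. Each further digit of precision thus costs a number of trajectories exponential in $d$.

In \emph{data-driven control}, the same logarithm appears in the verification of autonomous systems by recurrent Lyapunov functions~\cite{SPM}. Chain policies have since been adapted to reachability in Hamiltonian systems~\cite{OLM}. Policies that are greedy for a Lipschitz upper envelope of stored values are studied in~\cite{PCM}, with sample bounds given by covering numbers. Our selection rule is greedy in a similar sense. The sharp rates of~\cite{KM} concern another quantity, the probability that a controller learned from random demonstrations violates a decrease condition.

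In \emph{model-based control}, the coarsest quantizer compatible with a quadratic Lyapunov function for a single-input linear system is logarithmic~\cite{EM}, and the trade-off between the number of levels and the convergence time is analyzed in~\cite{FZ}. Both works use a fixed time step. Stabilization by repeated open-loop steering is developed in~\cite{LO}, and nearest-neighbor selection among positively spanning inputs in~\cite{AJT}. We use both of these ideas.

A chain policy has a freedom that these complexity bounds do not exploit: each signal has its own duration. Near a locally controllable equilibrium the signals can be short, and a short replay hardly amplifies errors. It can therefore make certified progress from states much farther away than its own starting point. This suggests a question that, to our knowledge, has not been asked: \emph{how many scales can one stored trajectory serve, and what does precision then cost?}

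\noindent\textbf{Contributions.} For Lipschitz systems with bounded inputs and exact data, on a ball that can be steered to the equilibrium, we prove the following.
\begin{enumerate}
\item \textbf{Exact sample complexity:} Under a ball--box condition, the least number of trajectories that verify decrease of the Euclidean norm is $\Gamma\ln\ln(1/\eps)+O(1)$, with $\Gamma$ given by~\eqref{eq:Gamma}. A covering of the state space is needed at most once, and not at all on a small ball.
\item \textbf{Overshoot--complexity trade-off:} For underactuated $C^2$ systems with controllable linearization, certifying an overshoot of order $\|x\|^\gamma$ takes $\Theta(\log\log(1/\eps))$ trajectories for each $\gamma<1$, and $\Omega(\log(1/\eps))$ for $\gamma=1$.
\item \textbf{Limits of incremental learning:} For underactuated controllable linear systems with controllability index $\nu$, bootstrapping, memory and other Lyapunov functions can reduce $\Gamma$ by a factor of at most $4+2\ln\nu$.
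\end{enumerate}
Compared with~\cite{SM}, we add local controllability and allow H\"older overshoot. Our lower bounds apply to guarantees derived from the Gr\"onwall estimate~\eqref{eq:gronwall}. They do not restrict a designer who knows the model.

\noindent\textbf{Organization.} Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:verify} gives the verification test and its stability guarantee. Section~\ref{sec:main} proves the main result. Section~\ref{sec:limits} treats overshoot and incremental learning. Examples and conclusions follow in Sections~\ref{sec:examples} and~\ref{sec:concl}.

\noindent\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, $B_r(x)$ is a closed ball, $B_r:=B_r(0)$, and $A_{\eps,R}:=\{x:\eps\le\|x\|\le R\}$. The symbol $\omega$ always denotes a unit vector. Constants $C$ may change from line to line and never depend on $\eps$ or on the data. We write $\mu$ for the measure $ds/s$ on $(0,\infty)$, and set
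\[
g(1):=0,\qquad g(w):=1\Big/\ln\frac{w}{w-1}\quad(w>1).
\]
Since $g(w)$ is the logarithmic mean of $w-1$ and $w$, the function $g$ is increasing and $w-1\le g(w)\le w-\frac12$.

\section{Preliminaries}\label{sec:prelim}

Let $\phi(t,x,v)$ denote the solution of
\begin{equation}\label{eq:sys}
\dot x=f(x,u),\qquad x\in\R^d,\quad u\in U\subset\R^m,
\end{equation}
from $x$ under a measurable signal $v$ with values in $U$.

\begin{assumption}[Lipschitz Dynamics]\label{as:lip}
The set $U$ is compact, $f$ is continuous, $f(0,u^*)=0$ for some $u^*\in U$, and there is $L>0$ with $\|f(x,u)-f(x',u)\|\le L\|x-x'\|$ for all $x,x',u$.
\end{assumption}

We take $L$ global for simplicity. A locally Lipschitz field can first be cut off outside the bounded region of interest.

\subsection{Local Controllability}

Let $T(x)\in[0,\infty]$ be the infimum of the times in which $x$ can be steered to $0$.

\begin{assumption}[Ball--Box Condition]\label{as:bb}
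There are $C^2$ local coordinates $z$ with $z(0)=0$ and integer \textbf{weights} $1\le w_1\le\dots\le w_d=:\nu$ such that, near $0$,
\[
C^{-1}\max_j|z_j(x)|^{1/w_j}\le T(x)\le C\max_j|z_j(x)|^{1/w_j}.
\]
\end{assumption}

Two standard classes satisfy this condition. For smooth driftless bracket-generating systems with $0\in\operatorname{int}U$, it is the ball--box theorem in privileged coordinates, and $w_j$ is the bracket length needed to generate the $j$th direction~\cite{Jean}.

The second class consists of controllable linear systems and, more generally, smooth control-affine systems that are static feedback linearizable near $0$, with $u^*\in\operatorname{int}U$. In Brunovsk\'y coordinates these are chains of integrators whose input set lies locally between two fixed boxes. Let $w_j$ be the number of integrations from the input to $z_j$. For either box, the dilation $z_j\mapsto s^{w_j}z_j$ multiplies the minimum time by $s$, which gives the estimate.

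Under Assumption~\ref{as:bb}, $T$ is finite at every state that can be steered asymptotically to $0$. In particular, it is finite under the stabilizability hypothesis of~\cite{SM}. We define
\begin{equation}\label{eq:Gamma}
\Gamma:=g(\nu)+\sum_{j=1}^d g(w_j)=\sum_{w=2}^{\nu}\Delta_w\,(d_w+1),
\end{equation}
where $\Delta_w:=g(w)-g(w-1)$ and $d_w:=\#\{1\le j\le d: w_j\ge w\}$.

\subsection{Chain Policies}

\begin{defn}[Library]
A \textbf{record} consists of a state $x_i$ and a signal $v_i:(0,\tau_i]\to U$ with $\tau_i>0$. Its \textbf{endpoint} and \textbf{excursion} are
\[
y_i:=\phi(\tau_i,x_i,v_i),\qquad E_i:=\max_{0\le t\le\tau_i}\|\phi(t,x_i,v_i)\|.
\]
A \textbf{library} of size $N$ is a set of $N$ records.
\end{defn}

As in~\cite{SM}, sample complexity counts records. Different pieces of one trajectory count separately. By Gr\"onwall's inequality, a record tells us that, for all $x$ and $t\le\tau_i$,
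\begin{equation}\label{eq:gronwall}
\|\phi(t,x,v_i)-\phi(t,x_i,v_i)\|\le e^{Lt}\|x-x_i\|.
\end{equation}

\begin{defn}[Nonparametric Chain Policy~\cite{SM}]
Let $\mathcal K=\{(x_i,r_i,v_i)\}$ be a finite set of records with radii $r_i>0$. At a state $x\in\bigcup_iB_{r_i}(x_i)$, the \textbf{NCP} selects an index minimizing $\|x-x_i\|/r_i$, applies $v_i$ for time $\tau_i$, and selects again. The resulting signal is denoted $u_{\mathcal K,x}$.
\end{defn}

Outside these balls a default signal is applied. That case will not arise below.

\section{Pointwise Verification}\label{sec:verify}

The \emph{ball test} of~\cite[Thm.~2]{SM} verifies $B_{r_i}(x_i)$ if
\begin{equation}\label{eq:balltest}
e^{\alpha\tau_i}\big(\|y_i\|+e^{L\tau_i}r_i\big)\le\|x_i\|-r_i .
\end{equation}
This forces $r_i\le\|x_i\|/2$. The norm then varies by a factor of at most $3$ on each ball, so covering $A_{\eps,R}$ takes at least $\log_3(R/\eps)$ balls for every system. We apply the same estimate to one state at a time.

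\begin{defn}[Verification]
Let $\alpha\ge0$. Record $i$ \textbf{$\alpha$-verifies} the state $x$ if
\begin{equation}\label{eq:test}
e^{\alpha\tau_i}\big(\|y_i\|+e^{L\tau_i}\|x-x_i\|\big)\le\|x\|.
\end{equation}
A library $\alpha$-verifies a set if each point of the set is $\alpha$-verified by some record.
\end{defn}

Condition~\eqref{eq:test} says exactly that~\eqref{eq:gronwall} guarantees decrease of the norm at rate $\alpha$ over one replay. It holds on every ball that passes~\eqref{eq:balltest}, but it can hold on a far larger set. If $y_i=0$ and $\tau_i$ is small, it holds along the ray through $x_i$ up to a distance of about $\|x_i\|/((L+\alpha)\tau_i)$. With suitable radii, the normalized nearest-neighbor rule selects a verifying record.

\begin{theorem}[Stabilization by a Verified Library]\label{thm:stab}
Let Assumption~\ref{as:lip} hold, and let $\alpha>0$, $\gamma\in(0,1]$ and $0<2\eps\le R$. Suppose that a library $\alpha$-verifies $A_{\eps,R}$ and that
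\begin{equation}\label{eq:regular}
y_i=0,\qquad \tau_i\le\bar\tau,\qquad E_i\le H\|x_i\|^\gamma
\end{equation}
for $1\le i\le N$, where $\bar\tau\ge\tau_0:=(\ln2)/L$. Set $r_i:=Re^{-(L+\alpha)\tau_i}$, and add the triple $(0,R,v_0)$ with $v_0\equiv u^*$ on $(0,\tau_0]$. Resolve ties against the index $0$. Then, for all $x\in B_R$ and $t\ge0$,
\begin{equation}\label{eq:bound}
\|\phi(t,x,u_{\mathcal K,x})\|\le K\big(e^{-\alpha t}\|x\|\big)^\gamma+c,
\end{equation}
where $K=K_0e^{\gamma\alpha\bar\tau}$, $c=K_0(2\eps)^\gamma$ and $K_0=2H+2R^{1-\gamma}$.
\end{theorem}

\begin{proof}
Let $\xi_n\in B_R$ be the state at the $n$th selection time $t_n$. The policy picks the smallest among $\|\xi_n\|$ and the numbers $e^{(L+\alpha)\tau_i}\|\xi_n-x_i\|$, $i\ge1$.

If it picks $i\ge1$, then $e^{(L+\alpha)\tau_i}\|\xi_n-x_i\|\le\|\xi_n\|$. Hence $\|x_i\|\le2\|\xi_n\|$, and~\eqref{eq:gronwall} gives $\|\xi_{n+1}\|\le e^{-\alpha\tau_i}\|\xi_n\|$. During the replay the norm is at most $E_i+\|\xi_n\|\le K_0\|\xi_n\|^\gamma$.

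If it picks $0$, no record verifies $\xi_n$, so $\|\xi_n\|<\eps$. During the replay the norm is at most $2\|\xi_n\|\le\min\{2\eps,K_0\|\xi_n\|^\gamma\}$.

By induction, $\|\xi_n\|\le\max\{e^{-\alpha t_n}\|x\|,2\eps\}\le R$. There are finitely many durations, so $t_n\to\infty$. Since $t_{n+1}-t_n\le\bar\tau$, the bound~\eqref{eq:bound} follows.
\end{proof}

\begin{remark}
We bound the motion between selections by the stored excursions. The linear bound in~\cite[Thm.~1]{SM} uses $\|f(x,u)\|\le L\|x\|$, which requires $f(0,u)=0$ for the inputs applied. We do not assume this.
\end{remark}

\section{Sample Complexity of Chain Policies}\label{sec:main}

\subsection{Doubly Exponential Sampling}

We first show that it suffices to sample $d+1$ directions near the origin, at doubly exponentially spaced distances.

\begin{lemma}[Sampling Lemma]\label{lem:ladder}
Let $b_0,\dots,b_d\in\R^d$ satisfy $\max_j\ip{\omega}{b_j}>0$ for all $\omega$, and let $w_0,\dots,w_d$ be positive integers. Suppose that for each $j$ and all small $a>0$ there is a record with initial state $p_j(a)=ab_j+o(a)$, endpoint $0$ and duration at most $C_0a^{1/w_j}$. Then for each $\alpha\ge0$ there is $R_0>0$ such that, for all $\eps<R_0$, at most
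\[
d+1+\sum_{j=0}^d g(w_j)\,\ln\ln(1/\eps)
\]
of these records suffice to $\alpha$-verify $A_{\eps,R_0}$.
\end{lemma}

\begin{proof}
Let $2\kappa:=\min_\omega\max_j\ip{\omega}{b_j}>0$. Fix $j$, write $w=w_j$ and $p=p_j(a)$, and consider $x=r\omega$ with $\ip{\omega}{b_j}\ge2\kappa$ and $r\le1$. If $\eta\in(0,1)$ is a small enough constant and $a\le\eta r$, then
\[
\|x-p\|\le r-\ip{\omega}{p}+\frac{\|p\|^2}{2r}\le r-\kappa a\le re^{-\kappa a/r}.
\]
Thus~\eqref{eq:test} holds if also $(L+\alpha)C_0a^{1/w}\le\kappa a/r$. Take $\eta\le\kappa/((L+\alpha)C_0)$. The record then verifies $x$ whenever
\begin{equation}\label{eq:range}
a/\eta\le r\le\eta\,a^{1-1/w}.
\end{equation}
Set $R_0:=\frac13\min_j\eta^{2w_j-1}$. If $w=1$, the single value $a=\eta\eps$ serves all $r\in[\eps,R_0]$. If $w\ge2$, let $\theta:=w/(w-1)$ and $a_k:=\eta^{2w}\exp(-\theta^{k})$. For $a=a_k$, the range~\eqref{eq:range} is
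\[
\eta^{2w-1}\exp(-\theta^{k})\le r\le\eta^{2w-1}\exp(-\theta^{k-1}).
\]
The ranges with $1\le k\le\lceil g(w)\ln\ln(1/\eps)\rceil$ cover $[\eps,R_0]$. Summing over $j$ proves the claim.
\end{proof}

\subsection{Exact Sample Complexity}

A better library might use records that serve directions of several weights at once. The following inequality will show that this gains nothing. An interval whose right endpoint lies below its left endpoint is understood to be empty.

\begin{lemma}[Weighted Length]\label{lem:length}
For $t>0$, $k\in\R$ and integers $2\le w\le\nu$, let $k_w:=\max\{k,w\}$ and $I_w:=[(k_w-1)t,\,(2k-k_w)t]$. Then
\[
F(k):=\sum_{w=2}^\nu\Delta_w\,\mu(I_w)\le1 .
\]
\end{lemma}

\begin{proof}
If $k\le1$, all intervals are empty. If $k\ge\nu$, then $F(k)=g(\nu)/g(k)\le1$. Otherwise let $n:=\lceil k\rceil$. The intervals with $w>n$ are empty, and
\[
F(k)=g(n-1)\ln\frac{k}{k-1}+\Delta_n\ln\max\Big\{1,\frac{2k-n}{n-1}\Big\}.
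\]
For $k\le n-\frac12$ this equals $g(n-1)/g(k)\le1$. For $n-\frac12<k<n$ we have $g(n-1)\le k-1$, $\Delta_n\ge\frac12$ and $2k-n\le k$, so
\[
F'(k)=-\frac{g(n-1)}{k(k-1)}+\frac{2\Delta_n}{2k-n}\ge0 .
\]
Hence $F(k)\le F(n)=1$ on $[n-\frac12,n]$.
\end{proof}

\begin{theorem}[Doubly Logarithmic Sample Complexity]\label{thm:main}
Let Assumptions~\ref{as:lip} and~\ref{as:bb} hold, let $T$ be finite on $B_R$, and fix $\alpha>0$. The least size of a library that $\alpha$-verifies $A_{\eps,R}$ is
\[
N^*(\eps)=\Gamma\ln\ln(1/\eps)+O(1)\qquad(\eps\to0).
\]
More precisely, the following hold for all small $\eps$, with constants independent of $\eps$.
\begin{enumerate}[(i)]
\item \textbf{Existence.} Some library of size at most $\Gamma\ln\ln(1/\eps)+d+1+N_0$ $\alpha$-verifies $A_{\eps,R}$ and satisfies~\eqref{eq:regular} with $\gamma=1/\nu$. One can take $N_0=0$ if $R$ is small.
\item \textbf{Optimality.} Every library that $0$-verifies $A_{\eps,R}$ has size at least $\Gamma\ln\ln(1/\eps)-C$, whatever its initial states, endpoints and durations.
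\end{enumerate}
\end{theorem}

\begin{remark}[Dependence on the System]
The constant $\Gamma$ does not depend on $L$, $\alpha$ or $R$, and it is at most $(d+1)\nu$. The term $N_0$ may be exponential in $d$, but it does not grow with the precision. By Theorem~\ref{thm:stab}, $\ln\ln(1/c)=\ln\ln(1/\eps)+O(1)$. Hence $\Gamma\ln\ln(1/c)+O(1)$ records give~\eqref{eq:bound}, with any prescribed rate $\gamma\alpha$.
\end{remark}

\begin{proof}
Let $b_1,\dots,b_d$ be the columns of $Dz(0)^{-1}$, so that
\begin{equation}\label{eq:chart}
x=\textstyle\sum_{j=1}^d z_j(x)\,b_j+O(\|x\|^2).
\end{equation}

\noindent\textbf{Step 1: Existence.}
Set $b_0:=-(b_1+\dots+b_d)$, $w_0:=\nu$ and $p_j(a):=z^{-1}(a\,Dz(0)b_j)$. By Assumption~\ref{as:bb}, Lemma~\ref{lem:ladder} applies. It verifies $A_{\eps,R_0}$ with at most $\Gamma\ln\ln(1/\eps)+d+1$ records.

If $R>R_0$, steer each point of $A_{R_0,R}$ to $0$. Each such record verifies a neighborhood of its initial state. By compactness, a fixed finite number $N_0$ of them verifies $A_{R_0,R}$.

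All durations are bounded independently of $\eps$. A trajectory of duration $\tau$ that ends at $0$ has excursion at most $\tau e^{L\tau}\max_u\|f(0,u)\|$. For the records of Lemma~\ref{lem:ladder} this is at most $Ca^{1/w_j}\le C\|p_j(a)\|^{1/\nu}$. The other $N_0$ records are fixed and start away from $0$. This proves (i).

\noindent\textbf{Step 2: Records needed at one scale.}
For (ii) we may assume $\nu\ge2$, since otherwise $\Gamma=0$. For $2\le w\le\nu$, let $W_w$ be the orthogonal complement of $\{b_j:1\le j\le d,\ w_j<w\}$. It has dimension $d_w$. Fix a large constant $s_0\ge\ln(1/R)$. The constants in Steps 3 and 4 will not depend on it. Let $S_{i,w}$ be the closed set of all $s\ge s_0$ such that record $i$ $0$-verifies $e^{-s}\omega$ for some $\omega\in W_w$.

If record $i$ verifies $r\omega$ with $r>0$, then $\|r\omega-x_i\|<r$, and so $\ip{\omega}{x_i}>0$. Given $d_w$ vectors, some $\omega\in W_w$ has nonpositive inner product with all of them: take it orthogonal to all but one, and choose its sign. Therefore
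\begin{equation}\label{eq:mult}
\#\{i:s\in S_{i,w}\}\ge d_w+1\quad\text{for }s_0\le s\le\ln(1/\eps).
\end{equation}

\noindent\textbf{Step 3: Scales served by one record.}
Fix a record $i$ with initial state $p$, signal $v$, duration $\tau$ and endpoint $y$. Put $q:=p-y$. Suppose it verifies $x=r\omega$, where $\omega\in W_w$ and $r=e^{-s}\le e^{-s_0}$. From~\eqref{eq:test} we get $\|y\|\le\|p\|\le2r$ and
\[
\|x-q\|\le\|x-p\|+\|y\|\le r-L\tau\|x-p\|.
\]
Taking the component along $\omega$, and separately squaring $\|x-q\|\le r$, gives
\begin{equation}\label{eq:gain}
\ip{\omega}{q}\ge L\tau\|x-p\|,\qquad \ip{\omega}{q}\ge\frac{\|q\|^2}{2r}.
\end{equation}
Suppose also that $r\ge D\|p\|$, for a constant $D\ge\max\{2,8/L\}$ chosen below. Then
\begin{equation}\label{eq:gain2}
L\tau r/2\le\ip{\omega}{q}\le\|q\|\le2\|p\|,
\end{equation}
so $q\ne0$ and $\tau\le\frac12$.

Let $p'$ be the state that $v$ steers exactly to $0$, found by solving~\eqref{eq:sys} backward. The difference of the trajectories from $p$ and $p'$ equals $y$ at time $\tau$. By Gr\"onwall's inequality it changes by at most $(e^{L\tau}-1)\|y\|$ on $[0,\tau]$. Hence $\|p'-q\|\le C\tau\|p\|$, and in particular $\|p'\|\le Cr$. Since $T(p')\le\tau$, Assumption~\ref{as:bb} and~\eqref{eq:chart} give $\ip{\omega}{p'}\le C(\tau^w+\|p'\|^2)$. Thus
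\[
\ip{\omega}{q}\le C_1\big(\tau^w+\|q\|^2+\tau\|p\|\big),
\]
where $C_1$ does not depend on $D$. Take $D\ge8C_1/L$ and $e^{-s_0}\le1/(8C_1)$. By~\eqref{eq:gain} and~\eqref{eq:gain2}, each of the last two terms then contributes at most $\ip{\omega}{q}/4$. So $\ip{\omega}{q}\le2C_1\tau^w$. With $m_w:=\min\{\|q\|,\tau^w\}$, we conclude that
\begin{equation}\label{eq:window}
\frac{\|q\|^2}{Cm_w}\le r\le\frac{Cm_w}{\tau}.
\end{equation}

\noindent\textbf{Step 4: Total weight of one record.}
Write $\tau=e^{-t}$ and $\|q\|=\tau^k$, so that $m_w=\tau^{k_w}$. Then~\eqref{eq:window} reads
\[
(k_w-1)t-C\le s\le(2k-k_w)t+C .
\]
The remaining case, $\|p\|/2\le r<D\|p\|$, confines $s$ to an interval of length $\ln(2D)$. Hence $S_{i,w}\setminus I_w$ has Lebesgue measure at most $C$, with $I_w$ as in Lemma~\ref{lem:length}. If the case $r\ge D\|p\|$ never occurs for this record, take all $I_w$ empty.

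Discard the records whose sets $S_{i,w}$ are all empty. For the others, let $\bar s_i:=\sup\bigcup_wS_{i,w}\le\ln(2/\|p\|)$. In both cases above we have $r\le C\|p\|^{1/2}$; in the case of~\eqref{eq:window}, this follows from $m_w\le\|q\|^{1/2}\tau$. So every $s\in S_{i,w}$ satisfies $s\ge\bar s_i/2-C\ge\bar s_i/3$, provided $s_0$ is large. Lemma~\ref{lem:length} now gives a constant $C_2$ with
\[
\sum_{w=2}^\nu\Delta_w\,\mu(S_{i,w})\le1+C_2/\bar s_i .
\]

\noindent\textbf{Step 5: Summation.}
Take $s_0\ge C_2$. On $S_{i,w}$ we have $0\le1-C_2/s\le1-C_2/\bar s_i$, and therefore
\[
\sum_{w=2}^\nu\Delta_w\int_{S_{i,w}}\Big(1-\frac{C_2}{s}\Big)\frac{ds}{s}\le1 .
\]
Summing over $i$ and using~\eqref{eq:mult} and~\eqref{eq:Gamma}, we obtain
\[
N\ge\Gamma\int_{s_0}^{\ln(1/\eps)}\Big(1-\frac{C_2}{s}\Big)\frac{ds}{s}\ge\Gamma\ln\ln\frac1\eps-C.\qedhere
\]
\end{proof}

\section{Overshoot and Incremental Learning}\label{sec:limits}

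Theorem~\ref{thm:main} concerns certificates in which the norm decreases at every replay. We now allow any reasoning based on~\eqref{eq:gronwall}.

\begin{defn}[Gr\"onwall Certificate]\label{def:game}
Fix a library and a rule that selects the next record as an arbitrary function of the past. A \textbf{run} is a sequence of states $\xi_n$ such that, if the rule selects record $i$ at step $n$,
\[
\|\xi_{n+1}-y_i\|\le e^{L\tau_i}\|\xi_n-x_i\|.
\]
The library and rule form an \textbf{$(R,\eps)$-certificate} if every run with $\xi_0\in B_R$ visits $B_\eps$. The certificate has \textbf{overshoot $(K,\gamma)$} if $E_i\le K\|\xi_0\|^\gamma$ for every record selected in a run with $\eps<\|\xi_0\|\le R$.
\end{defn}

This includes the libraries of Theorem~\ref{thm:stab}. It also includes the direct and bootstrapped policies of~\cite[Thms.~2 and~4]{SM}, with a common Lipschitz bound. The tube given by~\eqref{eq:gronwall} contains the stored trajectory. Hence any derivation of~\eqref{eq:bound} from these tubes yields an $(R,2c)$-certificate with overshoot $(K+R^{1-\gamma},\gamma)$.

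\subsection{Overshoot--Complexity Trade-off}

When the linearization is controllable, the exponent $1/\nu$ can be replaced by any number below one.

\begin{theorem}[Almost Linear Overshoot]\label{thm:almost}
Let Assumption~\ref{as:lip} hold and let $T$ be finite on $B_R$. Suppose that $u^*\in\operatorname{int}U$, that $f$ is $C^2$ near $(0,u^*)$, and that its linearization $(A,B)$ there is controllable. Then for every $\gamma\in(0,1)$ and $\alpha>0$ there is $K$ such that, for all small $c$, an NCP with $O(\log\log(1/c))$ records satisfies~\eqref{eq:bound} on $B_R$.
\end{theorem}

\begin{proof}
Let $G(\tau):=\int_0^\tau e^{-At}BB^\top e^{-A^\top t}dt$. Its determinant is analytic and positive for $\tau>0$, so $\|G(\tau)^{-1}\|\le C\tau^{-M}$ on $(0,1]$ for some $M\ge1$. Fix an integer $w>\max\{2M,M/(1-\gamma)\}$. For small $p\ne0$, put $\tau:=\|p\|^{1/w}$, and for $\|\zeta\|\le2\|p\|$ let
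\[
v_\zeta(t):=u^*-B^\top e^{-A^\top t}G(\tau)^{-1}\zeta .
\]
Both $v_\zeta-u^*$ and $\phi(\cdot,p,v_\zeta)$ are $O(\|p\|^{1-M/w})$ on $[0,\tau]$. In particular, $v_\zeta$ is admissible. Variation of constants gives
\[
e^{-A\tau}\phi(\tau,p,v_\zeta)=p-\zeta+h(\zeta),
\]
where $h$ is continuous and $\|h\|\le C\|p\|^{2-2M/w}\le\|p\|$. By Brouwer's theorem, $\zeta=p+h(\zeta)$ for some $\zeta$. Thus $p$ is steered to $0$ in time $\|p\|^{1/w}$ with excursion at most $C\|p\|^\gamma$.

Apply Lemma~\ref{lem:ladder} with $p_j(a)=ab_j$, where the $b_j$ are the vertices of a simplex centered at $0$, and with all weights equal to $w$. Cover the outer annulus as in Step 1 of Theorem~\ref{thm:main}, and apply Theorem~\ref{thm:stab}.
\end{proof}

Call~\eqref{eq:sys} \emph{underactuated} if some $\omega$ satisfies $\ip{\omega}{f(0,u)}\ge0$ for all $u\in U$. Under Assumption~\ref{as:lip}, every control-affine system with $m<d$ is underactuated. For such systems the order of the sample complexity jumps at $\gamma=1$.

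\begin{theorem}[Cost of Overshoot]\label{thm:overshoot}
Let Assumption~\ref{as:lip} hold and let~\eqref{eq:sys} be underactuated. Fix $R>0$, $K\ge1$ and $\gamma\in(0,1]$. Every $(R,\eps)$-certificate with overshoot $(K,\gamma)$ has size
\[
N\ge\begin{cases}
\ln(R/\eps)/\ln(2K),&\gamma=1,\\[2pt]
\ln\ln(1/\eps)/\ln(1/\gamma)-O(1),&\gamma<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Fix $r\in(\eps,R]$ and consider the run given by $\xi_0=r\omega$ and $\xi_{n+1}=y_i+e^{L\tau_i}(\xi_n-x_i)$. Note that $\ip{\omega}{f(x,u)}\ge-L\|x\|$. If $\ip{\omega}{\xi_n}\ge r$ and $E_i\le r/2$, then
\begin{align*}
\ip{\omega}{\xi_{n+1}-\xi_n}&=\ip{\omega}{y_i-x_i}+(e^{L\tau_i}-1)\ip{\omega}{\xi_n-x_i}\\
&\ge-L\tau_ir/2+L\tau_ir/2=0 .
\end{align*}
Since the run must visit $B_\eps$, some selected record has $r/2<E_i\le Kr^\gamma$. So the intervals $[(E_i/K)^{1/\gamma},2E_i)$ cover $(\eps,R]$. For $\gamma=1$, the endpoints of each interval have ratio $2K$. For $\gamma<1$, use the variable $s=\ln(1/r)+\ln(2K)/(1-\gamma)$. Each nonempty interval becomes $(s_i,s_i/\gamma]$ for some $s_i>0$, which has $\mu$-measure $\ln(1/\gamma)$. Both bounds follow.
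\end{proof}

\subsection{Limits of Incremental Learning}

Finally, we drop every constraint on overshoot. A certificate may now move the state far away, correct it there, and bring it back along a long chain of records. We show that the data must still contain pairs of points at many different distances.

\begin{theorem}[Lower Bound for All Gr\"onwall Certificates]\label{thm:game}
Let $f(x,u)=Ax+Bu$ satisfy Assumption~\ref{as:lip}, with $(A,B)$ controllable, $\operatorname{rank}B<d$ and $0\in\operatorname{int}U$. Fix $R>0$. Any family of $(R,\eps)$-certificates, of sizes $N(\eps)$, satisfies
\[
\liminf_{\eps\to0}\frac{N(\eps)}{\ln\ln(1/\eps)}\ge\frac12\max_{2\le w\le\nu}d_w\,g(w)\ge\frac{\Gamma}{4+2\ln\nu}.
\]
\end{theorem}

\begin{proof}
Fix $2\le w\le\nu$ and $\theta>w/(w-1)$. Let $W$ be the orthogonal complement of the range of $[B,AB,\dots,A^{w-2}B]$. It has dimension $d_w$. Let $P$ consist of $0$ and all $x_i$ and $y_i$.

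\emph{Claim.} There is $\bar r>0$, independent of the certificate, with the following property. If $\eps<r\le\bar r$, $N\le\ln(1/r)$ and $\omega\in W$, then some $p,p'\in P$ satisfy
\begin{equation}\label{eq:claim}
\|p-p'\|\le6r,\qquad|\ip{\omega}{p-p'}|>a:=2Nr^\theta .
\end{equation}
We assume that there is no such pair and construct a run that avoids $B_\eps$. Asymptotic notation in Steps 1--3 refers to $r\to0$, uniformly in $N\le\ln(1/r)$. In particular, we may assume $Na\le r\le R/3$.

\noindent\textbf{Step 1: A weighted graph.}
Put $y_0:=0$ and $J_{ij}:=x_j-y_i$ for $0\le i\le N$ and $1\le j\le N$. Draw an arc $i\to j$ if $\|J_{ij}\|\le6r$. On every arc, $|\ip{\omega}{J_{ij}}|\le a$. Let $J_{ij}^\perp$ be the component orthogonal to $\omega$. For signs $\sigma_i\in\{\pm1\}$ to be chosen, give the arc the weight
\[
\ell_{ij}:=Q_{ij}-\sigma_i\ip{\omega}{J_{ij}},\qquad Q_{ij}:=L\tau_jr+\frac{\|J_{ij}^\perp\|^2}{13r}.
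\]
Thus $\ell_{ij}\ge-a$. Suppose that $\xi=y_i+\sigma_i\varrho\,\omega$ with $\varrho\in[2r,3r]$. The component of $\xi-x_j$ along $\sigma_i\omega$ is $h:=\varrho-\sigma_i\ip{\omega}{J_{ij}}\in[r,4r]$, and $\|\xi-x_j\|\le9r$. Since $\|\xi-x_j\|-h=\|J_{ij}^\perp\|^2/(\|\xi-x_j\|+h)$, we get
\begin{equation}\label{eq:arc}
e^{L\tau_j}\|\xi-x_j\|\ge\varrho+\ell_{ij}.
\end{equation}

\noindent\textbf{Step 2: Signs that exclude negative cycles.}
Call an arc \emph{cheap} if $Q_{ij}\le Na$. Take a closed walk of at most $2N$ cheap arcs, and concatenate its stored trajectories. This gives a closed curve $\chi$ with jumps $J_{ij}$. Its duration $\tau$ and total jump size $\delta$ satisfy
\[
\tau\le\frac{2N^2a}{Lr},\qquad\delta\le2N\big(a+\sqrt{13Nar}\big).
\]
As $(\theta-1)(w-1)>1$, both $\tau^{w-1}$ and $\delta$ are $o(r)$.

Write $\osc$ for the diameter of the essential range. Let $\psi$ be a fixed linear function of $\chi$. Closedness gives $\|\int\dot\psi\|\le C\delta$, and hence $\int\|\dot\psi\|\le C\delta+\tau\osc\dot\psi$. Adding the jumps,
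\begin{equation}\label{eq:osc}
\osc\psi\le C\delta+\tau\osc\dot\psi .
\end{equation}
For $\psi=\chi$ we have $\osc\dot\chi\le\|A\|\osc\chi+C$, so $\osc\chi\le C(\delta+\tau)$. Now let $\psi_k:=\ip{\omega}{A^k\chi}$. Since $\omega\in W$, we have $\dot\psi_k=\psi_{k+1}$ for $0\le k\le w-2$. Applying~\eqref{eq:osc} to $\psi_1,\dots,\psi_{w-2}$ yields
\[
\osc\psi_1\le C(\delta+\tau^{w-1})\le Lr
\]
for small $r$.

Consider a strongly connected component of the graph of cheap arcs that contains a cycle. Any two of its vertices lie on a closed walk as above. So $\ip{\omega}{Ax}$ varies by at most $Lr$ over all its stored trajectories. Give its vertices a common sign $\sigma$ such that $\sigma\ip{\omega}{Ax}\ge-Lr$ on these trajectories. Give all remaining vertices the sign $+1$.

On a cycle of cheap arcs the sign is constant, and
\[
-\sigma\sum\ip{\omega}{J_{ij}}=\sigma\sum\ip{\omega}{y_j-x_j}\ge-Lr\sum\tau_j .
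\]
Such a cycle therefore has nonnegative weight. Any other simple cycle has at most $N$ arcs, one of which has $Q_{ij}>Na$, so its weight is also nonnegative. Every walk splits into simple cycles and a simple path. Thus every walk has weight at least $-Na\ge-r$.

\noindent\textbf{Step 3: A run that avoids $B_\eps$.}
Start at $\xi_0=3r\omega$, with $i=0$ and $\varrho_0=3r$. When the rule selects record $j$, set
\[
\varrho_{n+1}:=\min\{3r,e^{L\tau_j}\|\xi_n-x_j\|\},\quad\xi_{n+1}:=y_j+\sigma_j\varrho_{n+1}\omega .
\]
This defines a run. If the previous index is $i$ and $i\to j$ is not an arc, then $\varrho_{n+1}=3r$. So all steps since the last time at which $\varrho=3r$ follow arcs. By induction, \eqref{eq:arc} and Step 2 give $\varrho_n\ge2r$ for all $n$.

If $\|y_j\|>6r$, then $\|\xi_{n+1}\|>3r$. Otherwise $|\ip{\omega}{y_j}|\le a$, because $0\in P$, and then $\|\xi_{n+1}\|\ge2r-a\ge r$. The run never visits $B_\eps$. This contradiction proves the claim.

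\noindent\textbf{Step 4: Counting scales.}
Take a Euclidean minimum spanning tree of $P$. It has at most $2N$ edges, and two points at distance at most $6r$ are joined in it by edges of length at most $6r$. For $r$ as in the claim, at least $d_w$ edges have length in $(r^\theta,6r]$. Otherwise some $\omega\in W$ would be orthogonal to all such edges, and summing along tree paths would contradict~\eqref{eq:claim}.

Let $\Lambda:=\ln\ln(1/\eps)$. We may assume $N\le\Lambda^2$. For small $\eps$, the claim then applies to $r=e^{-s}$ for all $s\in[\Lambda^2,e^\Lambda)$, a set of $\mu$-measure $\Lambda-2\ln\Lambda$. An edge of length $e^{-b}$ is counted only when $b/\theta<s\le b+\ln6$. If this interval meets $[\Lambda^2,\infty)$, its $\mu$-measure is $\ln\theta+o(1)$ as $\eps\to0$. Hence
\[
2N\big(\ln\theta+o(1)\big)\ge d_w(\Lambda-2\ln\Lambda).
\]
Letting $\eps\to0$ and then $\theta\downarrow w/(w-1)$ proves the first inequality.

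For the second, let $\Gamma':=\max_wd_wg(w)\ge g(\nu)$. By~\eqref{eq:Gamma},
\[
\frac{\Gamma}{\Gamma'}\le1+\sum_{w=2}^\nu\frac{\Delta_w}{g(w)}\le2+\ln\frac{g(\nu)}{g(2)}\le2+\ln\nu.\qedhere
\]
\end{proof}

\section{Examples}\label{sec:examples}

We revisit the two benchmarks of~\cite{SM}. The numbers below are computed in closed form.

\subsection{Unicycle}

Let $\dot x=(u_1\cos x_3,\,u_1\sin x_3,\,u_2)$ with $U=[-1,1]^2$ and $L=1$. Here subscripts denote coordinates. Unlike~\cite{SM}, we allow reverse motion, which Assumption~\ref{as:bb} requires. The lateral coordinate $x_2$ has weight $2$ and the others have weight $1$. Thus
\[
N^*(\eps)=2\log_2\ln(1/\eps)+O(1).
\]

An explicit library for $\alpha=1$ is as follows. The states $(\pm a,0,0)$ and $(0,0,\pm a)$ reach $0$ in time $a$. From $(0,\pm a,0)$, turn by $\mp h$, drive forward for time $h$, turn back, and reverse for time $h\cos h$, where $h\sin h=a$. For $a\le10^{-5}$ this takes time at most $4.01\sqrt a$.

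A state $x$ of norm $r$ has a coordinate of modulus at least $r/\sqrt3$. If $r\ge2a$, the corresponding axis point $p$ satisfies $\|x-p\|\le r-0.327a$. As in Lemma~\ref{lem:ladder}, the lateral records then serve $2a\le r\le\sqrt a/25$, and the others serve $2a\le r\le0.16$.

Let $\eps_k:=8^{-2^k}/1250$ and $R:=\eps_0=10^{-4}$. Use the lateral records with $a=625\eps_k^2$ for $0\le k<n$, and the other four with $a=\eps_n/2$. These $2n+4$ records verify $A_{\eps_n,R}$.

By comparison, a ball that passes~\eqref{eq:balltest} subtends a half-angle of at most $30^\circ$, so at least $15$ balls must meet each sphere. The ball test therefore needs at least $15\log_3(R/\eps_n)>28(2^n-1)$ balls. For $\eps_3\approx5\cdot10^{-11}$, this is more than $196$ balls against $10$ records.

\subsection{Inverted Pendulum}

The pendulum with bounded torque is feedback linearizable at the upright position, with weights $(1,2)$. On any ball that can be steered to this position, $N^*(\eps)=2\log_2\ln(1/\eps)+O(1)$. The mass, length, torque bound and desired rate affect only the bounded term. Theorems~\ref{thm:almost} and~\ref{thm:overshoot} also apply. Certifying an overshoot of order $\|x\|^{0.99}$ takes $\Theta(\log\log(1/c))$ records, while an overshoot of order $\|x\|$ takes $\Omega(\log(1/c))$.

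\section{Conclusions}\label{sec:concl}

We studied how the library of a chain policy must grow with the precision, for Lipschitz systems with bounded inputs and exact data. On a null-controllable ball, we found that:
\begin{enumerate}
\item Under a ball--box condition, verifying decrease of the Euclidean norm takes exactly $\Gamma\ln\ln(1/\eps)+O(1)$ records.
\item For underactuated $C^2$ systems with controllable linearization, Gr\"onwall certificates need logarithmically many records for linear overshoot, and only doubly logarithmically many for any smaller H\"older exponent.
\item For underactuated controllable linear systems, the doubly logarithmic order is optimal among all Gr\"onwall certificates.
\end{enumerate}
We have not determined the exact constant in Theorem~\ref{thm:game}. We have also not limited the switching frequency, which grows with the precision because short signals are replayed many times. The effects of a minimum dwell time and of noisy data remain open.

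\end{document}
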